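# Conformal Prediction with Corrupted Labels: The Price of Triple Robustness

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the cost of triply robust conformal prediction when calibration labels are corrupted and privileged information (PI) explains the corruptions. A triply robust method must cover the test label if the uncorrupted samples are representative, or the weights are correct, or the imputation model is correct. The last two guarantees can be combined with coverage error of order $n^{-1/2}$. We prove that adding the first is, in the worst case, as expensive as requiring validity when all three conditions fail.

For PI with $K$ categories, the optimal coverage error under correct weights or imputations is of exact order
$$n^{-1/2}+\min\{1,\;K^{1/2}\min(K,n)^{1/4}/n\}.$$
Thus the third guarantee preserves the root-$n$ rate if and only if $K=O(n^{2/3})$, and its cost vanishes if and only if $K=o(n^{3/2})$. More generally, we find the optimal error, up to logarithms, for Lipschitz models on every totally bounded PI space and at every accuracy level of the two estimates. The rate is governed by the smaller of the two estimation errors, and the usual product bound is lost. It is attained by a new method that bounds its own bias from the calibration data and is valid in finite samples however inaccurate the estimates are.

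## 1 Introduction

Conformal prediction turns a fitted model into prediction sets with guaranteed coverage, provided that the calibration labels represent the test labels (Vovk et al., 2005). Missing or noisy labels break this requirement. Often the corruptions are explained by *privileged information* (PI), a variable that is recorded during data collection and absent at test time (Feldman and Romano, 2024).

As an example, suppose that $n$ calibration items are divided among $K$ annotators. The annotators receive items of different difficulty, and each skips items at an individual rate. The PI is the annotator's identity. An analyst can ignore the skipped items, re-weight by estimated skipping rates, or impute the skipped labels. Each choice rests on a different assumption. Feldman, Bates and Romano (2025) propose `TriplyRobust`, which returns the union of the three prediction sets and is therefore valid if any one of the assumptions holds.

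A union is at least as large as its largest member, so one bad component can cause over-coverage that never vanishes. Re-weighting and imputation can be merged without this loss (Yang, Kuchibhotla and Tchetgen Tchetgen, 2024). This leads to the question studied here: can all three guarantees be merged, and at what cost?

### 1.1 Our contribution

First, we introduce `Certified`, a calibration method that needs none of the three assumptions (Theorems 1 and 2). It uses pairs of samples with equal or nearby PI to bound its own bias. The bound becomes small when either the weights or the imputations are accurate. In the annotator example, if one of them is correct, the coverage error vanishes for all $K=o(n^{3/2})$. This includes cases in which almost no skipped item shares an annotator with a labeled item.

Second, we prove that no triply robust method has a better worst-case rate (Theorem 3). The bounds match up to logarithms on every PI space and at every accuracy level. For categorical PI with a correct estimate, they match up to constants. The lower bound holds even when the weights and the imputations are *both* exactly correct.

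Finally, for continuous PI with no regularity assumptions, we show that every triply robust method must also cover the distribution of the uncorrupted samples (Theorem 4). This identifies the smallest possible limiting threshold.

### 1.2 Problem setup

Let $(X_i,Y_i,Z_i,M_i)$, $i\le n$, be i.i.d. calibration samples, with $n\ge2$. Here $Z$ is the PI and $M=1$ marks a corrupted label. Following Feldman et al. (2025), we assume $(X,Y)\perp M\mid Z$. Fix a score function $\mathcal S$, and write
$$S=\mathcal S(X,Y),\quad O=1-M,\quad \pi(z)=\mathbb P(O=1\mid Z=z),$$
$$F_z(t)=\mathbb P(S\le t\mid Z=z),\quad F(t)=\mathbb P(S\le t).$$

A *rule* is a possibly randomized map from $(Z_i,O_i,O_iS_i)_{i\le n}$ to a threshold $T\in[-\infty,\infty]$. Its prediction set is $\{y:\mathcal S(X^{\rm test},y)\le T\}$. Fix $\alpha\in(0,1)$. The rule is *valid* at a distribution $P$ if $\mathbb E F(T)\ge1-\alpha$, which is marginal coverage. Its *coverage error* is
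$$\operatorname{err}_P(T)=\|F(T)-(1-\alpha)\|_2,\qquad \|W\|_2=(\mathbb EW^2)^{1/2}.$$
We use the root mean square because the mean alone can be made exact by randomizing between the empty set and the whole label space.

**The model.** The PI lies in a totally bounded metric space $\mathcal Z$ of diameter one. Fix a known $\eta\in(0,1/4]$. A pair $(\pi,F_\cdot)$ is *admissible* if $\pi\ge\eta$, each $F_z$ is a continuous distribution function, and $\pi$ and all maps $z\mapsto F_z(t)$ are 1-Lipschitz. The model $\mathcal P$ contains all distributions with an admissible pair. The distribution of $Z$ is unrestricted. For categorical PI we use the discrete metric, under which the Lipschitz conditions are vacuous.

We are given admissible estimates $(\hat\pi,\hat F_\cdot)$, fitted on separate data and treated as fixed. Their unknown errors are
$$\varepsilon_w=\|\pi(Z)-\hat\pi(Z)\|_2,\qquad \varepsilon_y=\sup_t\|F_Z(t)-\hat F_Z(t)\|_2 .$$

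A rule is *triply robust* if it is valid at every $P\in\mathcal P$ satisfying at least one of the following:

- **(H1)** $S\perp M$, so the uncorrupted scores are exchangeable with the test score.
- **(H2)** $\varepsilon_w=0$.
- **(H3)** $\varepsilon_y=0$.

**The rate.** Let $N(r)$ be the largest number of points of $\mathcal Z$ at pairwise distances at least $r$. Define
$$\rho(r,\varepsilon)=\min\left\{r^2\Big(1\wedge\frac{N(r)}n\Big),\; r\sqrt{\frac{N(r)}n}\Big(\varepsilon+\frac{(N(r)\wedge n)^{1/4}}{\sqrt n}\Big)\right\},$$
$$R_n(\varepsilon)=n^{-1/2}+\sup_{0<r\le1}\rho(r,\varepsilon).$$

## 2 Background and related work

### 2.1 Conformal prediction with corrupted labels

`Naive CP` applies split conformal prediction to the uncorrupted samples and is valid under (H1). Weighted conformal prediction (Tibshirani et al., 2019) corrects a known shift but needs the test weight. Privileged conformal prediction, `PCP`, removes this need and is valid under (H2) (Feldman and Romano, 2024). Uncertain imputation, `UI`, replaces corrupted labels by random draws (Feldman et al., 2025).

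`TriplyRobust` is the union of `Naive CP`, `PCP` and `UI`. Our (H3) corresponds to the oracle imputation in that work, whose guarantee for `UI` also allows certain imputation errors. This difference does not affect Theorems 1–3: the upper bounds give validity on all of $\mathcal P$, and the lower bound uses only validity under (H1).

### 2.2 Doubly robust calibration

Define a weight residual, an imputation residual, and the augmented score of Robins, Rotnitzky and Zhao (1994):
$$a_i=1-\frac{O_i}{\hat\pi(Z_i)},\qquad b_i(t)=O_i\big(\mathbf 1\{S_i\le t\}-\hat F_{Z_i}(t)\big),\qquad \psi_i(t)=\hat F_{Z_i}(t)+\frac{b_i(t)}{\hat\pi(Z_i)}.$$
Our thresholds are built from an estimate $\tilde F$ of $F$, a margin $D\ge0$ and a constant $\kappa$:
$$T=\inf\{t:\tilde F(t)-D(t)\ge1-\alpha+\kappa\},\tag{1}$$
with $T=\infty$ if the set is empty or $\kappa>\alpha$.

Let $T^{\rm DR}$ use $\tilde F=n^{-1}\sum_i\psi_i$, $D=0$ and $\kappa=12/(\eta\sqrt n)$. The following benchmark is due in substance to Yang et al. (2024).

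**Proposition 1.** *The rule $T^{\rm DR}$ is valid under (H2) or (H3), and $\operatorname{err}_P(T^{\rm DR})\le C_\eta(n^{-1/2}+\varepsilon_w\varepsilon_y)$. Of the admissibility conditions, only $\hat\pi\ge\eta$ and continuity of $F$ are needed.*

This bound does not depend on the PI space. Lei and Candès (2021) obtain a related asymptotic robustness when the shift depends on features observed at test time.

### 2.3 Inference without trusted estimates

With unrestricted continuous covariates, informative finite-sample inference needs knowledge of the weights or the outcome model (Robins and Ritov, 1997; Yang et al., 2024). With $K$ categories, Zeng et al. (2024) show that the minimax error for a treatment effect is $n^{-1/2}+K/n$, up to a logarithm. This corresponds to our $R_n(1)$. Liu, Mukherjee and Robins (2024) give tests that can refute a claim that the doubly robust bias is small. We need the opposite direction, an upper bound on that bias. Further connections are listed in Appendix B.

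## 3 Methods

The idea behind `Certified` is as follows. Where many samples have similar PI, the bias of the augmented score can be estimated and removed. Elsewhere, it can be bounded by a quadratic functional of *either* residual. Products of residuals from samples in the same cell estimate these functionals without bias.

We present the method first for categorical PI and then in general. Both versions use a Poisson number of samples and return $T=\infty$ if that number is not available. The constants $C_1,C_2$ depend only on $\eta$ and are fixed in the proofs, which are given in Appendix A.

### 3.1 Case 1: when the PI is categorical

Let $|\mathcal Z|=K\ge2$, with the discrete metric. Then
$$R_n(\varepsilon)=\frac1{\sqrt n}+\min\left\{1,\ \frac Kn,\ \varepsilon\sqrt{\frac Kn}+\frac{K^{1/2}(K\wedge n)^{1/4}}n\right\}.$$

Take $\operatorname{Poisson}(m)$ samples, with $m=n/2$. Let $n_z$ be the number in category $z$. Let $\bar b_z(t)$ be the mean of $b_i(t)$ over the uncorrupted samples in that category, or zero if there are none. Set
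$$\tilde F(t)=\frac1m\sum_{z:n_z>0}n_z\left(\hat F_z(t)+\frac{\bar b_z(t)}{1-(1-\hat\pi(z))^{n_z}}\right).$$
Next, sum over ordered pairs of distinct samples within each category:
$$\hat A^w=\sum_z(1-\eta)^{n_z-2}\sum_{i\ne i'\in z}a_ia_{i'},\qquad \hat A^y(t)=\sum_z(1-\eta)^{n_z-2}\sum_{i\ne i'\in z}b_i(t)b_{i'}(t).$$
The threshold is (1), with
$$D(t)=\frac{C_1}n\sqrt{K\,\big(\hat A^w\wedge\hat A^y(t)\big)_+},\qquad \kappa=C_2\left(\frac1{\sqrt n}+\frac{K^{1/2}(K\wedge n)^{1/4}}n\right).$$

**Theorem 1.** *This rule is valid at every $P\in\mathcal P$, and*
$$\operatorname{err}_P(T)\le C_\eta\,R_n(\varepsilon_w\wedge\varepsilon_y).$$

The rule does not know the errors of the estimates, or which estimate is better.

### 3.2 Case 2: when the PI lies in a metric space

We now bound the bias separately at each resolution.

**Cells.** Put $r_j=2^{-j}$, $N_j=N(r_j)$ and $H=\lceil\frac14\log_2n\rceil$. Choose a maximal $r_j$-separated set for each $1\le j\le H$. Map each $z$ to its nearest point at level $H$, map that point to its nearest point at level $H-1$, and continue down to level 1, breaking ties in a fixed order. Points with the same level-$j$ image form a *cell*. These partitions are nested. Level $j$ has at most $N_j$ cells, each of diameter at most $4r_j$. Level 0 is the whole space.

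Number the finest cells so that every cell is a run of consecutive numbers. A sample's *position* is the number of its finest cell plus an independent uniform variable on $[0,1)$. Every cell is then an interval of positions.

**Blocks.** Let $k=\lceil24\eta^{-1}\log n\rceil$ and set aside $n_0=\lfloor n/2\rfloor$ pilot samples. Cut the position axis at the pilot order statistics of ranks $k,2k,\dots,(\lfloor n_0/k\rfloor-1)k$. Call the resulting intervals *blocks*.

Let $\mathcal G_j$ be the common refinement of the blocks and the level-$j$ cells. Let $\mathcal C_j$ consist of the intervals of $\mathcal G_j$ that are not intervals of $\mathcal G_{j-1}$. Each has an endpoint on a boundary between level-$j$ cells, so $|\mathcal C_j|\le2N_j$.

**Calibration.** Take $\operatorname{Poisson}(m)$ of the remaining samples, with $m=n/4$. Let $\bar b_{-i}(t)$ be the mean of $b_{i'}(t)$ over the other uncorrupted samples in the block of sample $i$, or zero if there are none. Define
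$$\tilde F(t)=\frac1m\sum_i\big(\psi_i(t)+a_i\bar b_{-i}(t)\big),$$
$$\hat A_j^w=\sum_{c\in\mathcal C_j}\sum_{i\ne i'\in c}a_ia_{i'},\qquad \hat A_j^y(t)=\sum_{c\in\mathcal C_j}\sum_{i\ne i'\in c}b_i(t)b_{i'}(t),$$
$$D_j(x)=\min\Big\{r_j^2\Big(1\wedge\frac{kN_j}n\Big),\ \frac{r_j\sqrt{N_jx_+}}n\Big\}.$$
The threshold is (1), with
$$D(t)=C_1\sum_{j=1}^HD_j\big(\hat A_j^w\wedge\hat A_j^y(t)\big),\qquad\kappa=C_2R_n(0)\log^2n.$$

**Theorem 2.** *This rule is valid at every $P\in\mathcal P$, and*
$$\operatorname{err}_P(T)\le C_\eta\,R_n(\varepsilon_w\wedge\varepsilon_y)\log^2n.$$
*The constant does not depend on the PI space.*

Both proofs also give a confidence band. If $\kappa^2<\delta$, then with probability at least $1-\delta$ we have $|\tilde F(t)-F(t)|\le D(t)+\kappa/\sqrt\delta$ for all $t$. The band can audit any threshold, including that of `PCP` with estimated weights. Feldman et al. (2025) left such a check from data as a direction for future work.

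### 3.3 Is triple robustness cheaper than validity everywhere?

`Certified` guarantees much more than triple robustness, so one might hope to do better by asking for less. The next result shows that the worst-case rate does not improve.

**Theorem 3.** *For every PI space, every $n\ge2$ and every $\varepsilon\in[0,1]$, there are admissible estimates with the following property. If a rule is valid at every $P\in\mathcal P$ satisfying (H1), then some $P\in\mathcal P$ with $\varepsilon_w\vee\varepsilon_y\le\varepsilon$ has*
$$\big\|\big(F(T)-(1-\alpha)\big)_+\big\|_2\ \ge\ c_\alpha\left(R_n(0)+\frac{R_n(\varepsilon)}{\log^6n}\right).$$
*The constant $c_\alpha>0$ depends only on $\alpha$.*

The upper bounds need only one accurate estimate, whereas the lower bound holds when both are accurate. Hence a second accurate estimate improves the worst-case error by at most logarithmic factors. This contrasts with the product in Proposition 1.

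The proof takes $X$ constant and $Y=S$. It uses validity only at distributions where (H1) holds and $Y$ is uniform on $[0,2]$. This has two consequences.

First, Theorem 3 remains true if (H1) is replaced by the assumption that a supplied model of $Y\mid X$ is exactly correct. In the hard instance, that model is the uniform distribution.

Second, sets of other shapes cannot avoid the cost. If a random set $C$ is valid at these distributions, then so is the threshold $T=\operatorname{Leb}(C)$. The hard distributions have densities at most one on $[0,2]$. The lower bound therefore also holds for $\|(\operatorname{Leb}(C)-q)_+\|_2$, where $[0,q]$ is the interval with true coverage $1-\alpha$.

### 3.4 Triple robustness with unrestricted continuous PI

Finally, drop the Lipschitz conditions and require only $\pi>0$, keeping $\hat\pi\ge\eta$. In this subsection, triple robustness refers to this larger model. Let $F^{\rm uc}$ be the distribution function of $S$ given $M=0$.

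**Theorem 4.** *Let $Z$ be nonatomic under $P$. Every triply robust rule satisfies*
$$\mathbb E_PF^{\rm uc}(T)\ge1-\alpha\qquad\text{for every }n.$$
*Suppose also that $P$ satisfies (H2) or (H3), and that $F$ and $F^{\rm uc}$ have unique $(1-\alpha)$-quantiles $q$ and $q^{\rm uc}$. Then no sequence of triply robust thresholds converges in probability to a constant below $q\vee q^{\rm uc}$. The maximum of $T^{\rm DR}$ and the `Naive CP` threshold is triply robust and converges in probability to $q\vee q^{\rm uc}$.*

In this setting, the union with `Naive CP` is asymptotically unavoidable. The union of `PCP` and `UI` can be replaced by one doubly robust threshold.

## 4 Examples

We evaluate the rate for categorical PI and for $s$-Hölder models on $[0,1]^d$, with $0<s\le1$. The latter correspond to the metric $\|z-z'\|_\infty^s$, for which $N(r)\asymp r^{-d/s}$.

| PI | Doubly robust, one estimate correct | Triply robust, one or both correct: $R_n(0)$ | Triply robust, arbitrary estimates: $R_n(1)$ |
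|---|---|---|---|
| $K\le n$ categories | $n^{-1/2}$ | $n^{-1/2}+K^{3/4}/n$ | $n^{-1/2}+K/n$ |
| $K>n$ categories | $n^{-1/2}$ | $1\wedge (K^{1/2}/n^{3/4})$ | $1$ |
| Hölder, $s<d/4$ | $n^{-1/2}$ | $n^{-3s/(d+2s)}$ | $n^{-2s/d}$ |
| Hölder, $s\ge d/4$ | $n^{-1/2}$ | $n^{-1/2}$ | $n^{-1/2}$ |

For $s<d/4$, the supremum in $R_n(0)$ is reached where $r^2\asymp rN(r)^{1/2}n^{-3/4}$, and that in $R_n(1)$ where $N(r)\asymp n$. For $s\ge d/4$, the first term of $\rho$ is always $O(n^{-1/2})$.

The exponent $3s/(d+2s)$ lies strictly between $2s/d$ and the exponent $4s/(d+4s)$ associated with regular covariate distributions (Robins et al., 2009).

To see the loss of the product bound, take $K=n$ and $\varepsilon_w,\varepsilon_y\le n^{-1/8}$. The doubly robust rule has error $O(n^{-1/4})$. The optimal triply robust error is $n^{-1/8}$, up to logarithms.

## 5 Discussion and impact statement

The three guarantees behind `TriplyRobust` have different costs. Re-weighting and imputation merge at the root-$n$ rate. Adding the guarantee of `Naive CP` is as hard, in the worst case, as dispensing with all three assumptions. An analyst willing to pay that rate can therefore have validity on the entire model.

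Several limitations remain. The general bounds differ by logarithmic factors, and the lower bound is a worst case over estimates and distributions. The method needs a known overlap bound and, for non-categorical PI, a known metric in which the Lipschitz conditions hold. We have not optimized its constants or tested it empirically. Applications should also keep in mind that coverage is marginal and that the PI must explain the corruptions.

## Appendix A: Theoretical results

### A.1 Notation and two lemmas

In Sections A.1–A.3, constants and the symbol $\lesssim$ depend only on $\eta$. Put
$$dQ=\pi\,dP_Z,\qquad u=1/\pi-1/\hat\pi,\qquad e(z)=F_z(t)-\hat F_z(t),$$
suppressing $t$ when possible. Then
$$\mathbb E[a_i\mid Z_i]=\pi u,\qquad \mathbb E[b_i\mid Z_i]=\pi e,\qquad \mathbb E\psi_i=F-\int ue\,dQ.\tag{2}$$
Also $|\pi-\hat\pi|\le|\pi u|\le|\pi-\hat\pi|/\eta$ and $|a_i|\le1/\eta$. As functions of $t$, the quantities $b_i$, $b_ib_{i'}$ and $\psi_i$ have total variation at most $2$, $4$ and $3/\eta$, respectively.

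The first lemma is a standard maximal inequality.

**Lemma 1.** *Let $f_j$ be finitely many independent right-continuous random functions with $f_j(-\infty)=0$ and total variations $V_j$. Then*
$$\Big\|\sup_t\Big|\sum_j(f_j(t)-\mathbb Ef_j(t))\Big|\Big\|_2\le4\Big(\sum_j\mathbb EV_j^2\Big)^{1/2}.$$

*Proof.* Symmetrization bounds the left side by $2\|\sup_t|\sum_j\sigma_jf_j(t)|\|_2$, with independent random signs $\sigma_j$. By the Jordan decomposition,
$$f_j(t)=V_j\,\mathbb E[s_j\mathbf 1\{U_j\le t\}\mid f_j]$$
for auxiliary variables $s_j\in\{-1,1\}$ and $U_j\in\mathbb R$. By Jensen's inequality, we may replace $f_j(t)$ with $V_js_j\mathbf 1\{U_j\le t\}$. Given everything except the $\sigma_j$, the supremum is at most the largest absolute partial sum of $\sigma_js_jV_j$, taken in the order of the $U_j$. Doob's inequality bounds its second moment by $4\sum_jV_j^2$. ∎

**Lemma 2.** *Let $\tilde F$ and $D\ge0$ be right-continuous, with $\tilde F(-\infty)=0$. Let $\xi\ge0$ satisfy $\|\xi\|_2\le\kappa$, and let $\bar D\ge0$ be a constant. Suppose that, whenever $\xi<1$,*
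$$|\tilde F(t)-F(t)|\le D(t)+\xi\quad\text{and}\quad D(t)\le\bar D+\xi\qquad\text{for all }t.$$
*Then the threshold (1) is valid and has coverage error at most $2\bar D+4\kappa$. This remains true if it is replaced by $\infty$ on part of the event $\{\xi\ge1\}$.*

*Proof.* If $\kappa>\alpha$, then $T=\infty$ and both claims hold. Otherwise we show that
$$\kappa-\xi\ \le\ F(T)-(1-\alpha)\ \le\ \kappa+2\bar D+3\xi.\tag{3}$$
This is trivial when $\xi\ge1$, so let $\xi<1$. If $T=\infty$, the left inequality follows from $\kappa\le\alpha$. If $T$ is finite, right-continuity gives $\tilde F(T)-D(T)\ge1-\alpha+\kappa$, which implies it.

For $t<T$ we have $F(t)\le\tilde F(t)+D(t)+\xi\le1-\alpha+\kappa+2D(t)+\xi$. Letting $t\uparrow T$ gives the right inequality. Both claims follow from (3). ∎

The confidence band after Theorem 2 follows from Markov's inequality applied to $\xi^2$.

*Proof of Proposition 1.* Lemma 1 gives $\|\xi\|_2\le\kappa$ for $\xi=\sup_t|\tilde F-\mathbb E\tilde F|$. By (2), $|\mathbb E\tilde F-F|\le\varepsilon_w\varepsilon_y/\eta$. Under (H2) or (H3), Lemma 2 gives validity. In general, when $\kappa\le\alpha$, (3) holds with $\bar D=0$ and $\xi+\varepsilon_w\varepsilon_y/\eta$ in place of $\xi$. This gives the error bound, which is immediate when $\kappa>\alpha$. ∎

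In the next two proofs, we draw the Poisson sample from an infinite i.i.d. sequence. It exceeds the available sample with probability at most $e^{-cn}$. On that event we set $\xi=1$, which adds $O(n^{-1/2})$ to $\|\xi\|_2$.

### A.2 Categorical PI

*Proof of Theorem 1.* The categories are independent, with $n_z\sim\operatorname{Poisson}(\lambda_z)$ and $\lambda_z=mP_Z(z)$. Let $n_z'$ be the number of uncorrupted samples in category $z$. Put $I_z=\mathbf 1\{n_z'>0\}$ and $c_z=1-(1-\hat\pi(z))^{n_z}$, so that $c_z\ge\eta$ when $n_z>0$. Summing over nonempty categories,
$$m\tilde F=\sum_zn_zF_z+\sum_z\frac{n_z}{c_z}\big(\bar b_z-I_ze(z)\big)+\sum_zn_z\Big(\frac{I_z}{c_z}-1\Big)e(z).\tag{4}$$

*Fluctuations.* We show that the supremum over $t$ of each centered sum has $L^2$ norm $\lesssim\sqrt n$.

The first sum has mean $mF$. Apply Lemma 1 given the total sample size, which has variance $m$.

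The second sum has mean zero given all $(Z_i,O_i)$. It gives weight $n_z/(c_zn_z')$ to the centered indicator of each uncorrupted sample in category $z$. Apply Lemma 1 conditionally, and use $\mathbb E[I_z/n_z'\mid n_z]\le2/(\eta n_z)$.

For the third sum, $\mathbb E[(I_z/c_z-1)^2\mid n_z]\lesssim(1-\eta)^{n_z}$. Its $z$-th term therefore has expected squared variation $\lesssim\mathbb E[n_z^2(1-\eta)^{n_z}]\lesssim\lambda_z$, and Lemma 1 applies again.

*Bias.* Only the third sum in (4) contributes. By the mean value theorem,
$$\big|\mathbb E[I_z/c_z-1\mid n_z]\big|\le\eta^{-1}n_z(1-\eta)^{n_z-1}|\pi(z)-\hat\pi(z)|.$$
Moreover,
$$\mathbb E[n_z^2(1-\eta)^{n_z-1}]\le\lambda_z(1+\lambda_z)\exp(-\eta\lambda_z)\lesssim\lambda_z\exp(-\eta\lambda_z/2).$$
Define
$$A^w=\sum_z\lambda_z^2\exp(-\eta\lambda_z)(\pi u)^2(z),\qquad A^y(t)=\sum_z\lambda_z^2\exp(-\eta\lambda_z)(\pi e)^2(z).$$
Since $|\pi-\hat\pi||e|\lesssim|\pi u|\wedge|\pi e|$, the Cauchy–Schwarz inequality gives, for a suitable $C_1$,
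$$|\mathbb E\tilde F(t)-F(t)|\le\frac{C_1}n\sqrt{K\,(A^w\wedge A^y(t))}.$$

*The margin.* The identity $\mathbb E[n_z(n_z-1)(1-\eta)^{n_z-2}]=\lambda_z^2\exp(-\eta\lambda_z)$ and (2) show that $\hat A^w,\hat A^y$ are unbiased for $A^w,A^y$. Each category contributes a term of magnitude and variation $\lesssim\mathbf 1\{n_z>0\}$. By independence and Lemma 1,
$$\zeta=|\hat A^w-A^w|+\sup_t|\hat A^y(t)-A^y(t)|\quad\text{satisfies}\quad\mathbb E\zeta\lesssim\sqrt{K\wedge n}.$$

Set $\xi=\sup_t|\tilde F-\mathbb E\tilde F|+C_1\sqrt{K\zeta}/n$. Then $\|\xi\|_2\le\kappa$ for a suitable $C_2$. With $\varepsilon=\varepsilon_w\wedge\varepsilon_y$, we have $A^w\wedge A^y(t)\lesssim(n\varepsilon^2)\wedge K$. Since $|\sqrt{x_+}-\sqrt{y_+}|\le\sqrt{|x-y|}$, Lemma 2 applies with
$$\bar D\lesssim\min\{\varepsilon\sqrt{K/n},\ K/n\}.$$
The coverage error is also at most one, which completes the proof. ∎

### A.3 General PI

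*Proof of Theorem 2.* Take $C_2$ large enough that $\kappa>1$ whenever $n<10k$. We may then assume $n\ge10k$. We regard the position as part of $Z$.

*Block sizes.* A block's probability has the distribution of the $k'$-th of $n_0$ uniform order statistics, for some $k\le k'\le2k$. By binomial Chernoff bounds, it lies in $[k/(2n_0),4k/n_0]$ except with probability $2e^{-k/6}$. Hence, except with probability $2n^{-3}$, every block $B$ satisfies
$$k/4\le mP_Z(B)\le3k.\tag{5}$$
Set $\xi=1$ if (5) fails. From now on, condition on a pilot sample satisfying (5).

*Fluctuations.* Blocks contribute independently to $\tilde F$. A block containing $n_B$ samples contributes a function of variation $\lesssim n_B/m$. Lemma 1 and (5) give
$$\big\|\sup_t|\tilde F-\mathbb E\tilde F|\big\|_2\lesssim\sqrt{k/n}.$$

*Bias.* Let $u_j,e_j$ be the functions obtained by averaging $u,e$ with respect to $Q$ over each interval of $\mathcal G_j$. The uncorrupted samples in $B$ form a Poisson process of total intensity $mQ(B)$. The Mecke formula and (2) give
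$$\mathbb E\Big[\frac1m\sum_{i\in B}a_i\bar b_{-i}\Big]=\big(1-\exp(-mQ(B))\big)\int_Bu_0e_0\,dQ.$$
By (5), $mQ(B)\ge6\log n$. Using (2) and orthogonality of martingale differences,
$$F-\mathbb E\tilde F=\sum_{j=1}^H\beta_j+\int(u-u_H)(e-e_H)\,dQ+O(n^{-6}),$$
where
$$\beta_j=\int(u_j-u_{j-1})(e_j-e_{j-1})\,dQ.$$

The functions $u,e$ are Lipschitz with constants $2/\eta^2$ and $2$. So the remainder integral is $O(r_H^2)=O(n^{-1/2})$, and both increments in $\beta_j$ are $O(r_j)$. The increments vanish outside the intervals in $\mathcal C_j$. There are at most $2N_j$ such intervals, each of probability at most $3k/m$. Therefore
$$|\beta_j|\lesssim r_j^2(1\wedge kN_j/n).$$

Orthogonality also gives
$$\beta_j=\int u_j(e_j-e_{j-1})\,dQ=\int e_j(u_j-u_{j-1})\,dQ.$$
Define
$$A_j^w=\sum_{c\in\mathcal C_j}\Big(m\int_cu\,dQ\Big)^2,\qquad A_j^y(t)=\sum_{c\in\mathcal C_j}\Big(m\int_ce\,dQ\Big)^2.$$
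The first representation and Cauchy–Schwarz yield
$$|\beta_j|\lesssim r_j\sum_{c\in\mathcal C_j}\Big|\int_cu\,dQ\Big|\lesssim\frac{r_j\sqrt{N_jA_j^w}}n.$$
The second yields the same bound with $A_j^y$. Thus, for a suitable $C_1$,
$$|F-\mathbb E\tilde F|\le C_1n^{-1/2}+C_1\sum_jD_j(A_j^w\wedge A_j^y).\tag{6}$$

*The margin.* By (2) and the Poisson factorial moment formula, $\hat A_j^w,\hat A_j^y$ are unbiased for $A_j^w,A_j^y$. The count $n_c$ of an interval is Poisson with mean $\lambda_c\le3k$, so
$$\mathbb E[n_c^2(n_c-1)^2]=\lambda_c^4+4\lambda_c^3+2\lambda_c^2\lesssim k^3\lambda_c.$$
Also $\sum_{c\in\mathcal C_j}\lambda_c\lesssim k(N_j\wedge n)$. By independence across intervals and Lemma 1,
$$\zeta_j=|\hat A_j^w-A_j^w|+\sup_t|\hat A_j^y-A_j^y|\quad\text{satisfies}\quad\mathbb E\zeta_j\lesssim k^2\sqrt{N_j\wedge n}.$$

We have $|D_j(x)-D_j(y)|\le D_j(|x-y|)$, and $D_j^2$ is concave on $[0,\infty)$. In particular,
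$$\|D_j(\zeta_j)\|_2\le D_j(\mathbb E\zeta_j)\lesssim k\rho(r_j,0).$$
Set
$$\xi=\sup_t|\tilde F-\mathbb E\tilde F|+C_1n^{-1/2}+C_1\sum_jD_j(\zeta_j).$$
Including the exceptional events, $\|\xi\|_2\lesssim kHR_n(0)$. This is at most $\kappa$ for a suitable $C_2$. By (6), $|\tilde F-F|\le D+\xi$.

Finally, Cauchy–Schwarz within each interval gives $A_j^w\le3km\varepsilon_w^2/\eta^2$ and $A_j^y\le3km\varepsilon_y^2$. Hence $D\le\bar D+\xi$ with $\bar D\lesssim kHR_n(\varepsilon_w\wedge\varepsilon_y)$. Since $kH\lesssim\log^2n$, Lemma 2 completes the proof. ∎

### A.4 The lower bound

In this section, $c,C>0$ depend only on $\alpha$. Put $\bar\alpha=\alpha\wedge(1-\alpha)$.

#### A.4.1 Scores and the root-$n$ term

Call a score *low* if it is drawn uniformly from $[0,1]$, and *high* if it is drawn uniformly from $[1,2]$. Let $G_\theta$ be the distribution function of a score that is low with probability $\theta$. All our distributions have $F_z=G_{\mu(z)}$, so $F=G_\theta$ with $\theta=\mathbb E\mu(Z)$.

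We specify $\pi$ and $\mu$ on a finite set supporting $Z$, where they are 1-Lipschitz. McShane's extension theorem, followed by clipping, extends them to admissible functions on $\mathcal Z$.

For $0<\Delta\le1/2$, put $h(t)=(G_{1/2+\Delta}(t)-(1-\alpha))_+$. We claim that
$$\mathbb EG_{1/2}(T)\ge1-\alpha\quad\Longrightarrow\quad\mathbb Eh(T)\ge\bar\alpha\Delta/2.\tag{7}$$
To see this, write $G=G_{1/2+\Delta}(t)$ and $x=G-(1-\alpha)$. Then
$$G-G_{1/2}(t)=\Delta\min(t,2-t)_+\ge\Delta\min(G,1-G)\ge\Delta(\bar\alpha-|x|).$$
So $G_{1/2}(t)-(1-\alpha)\le2x_+-\bar\alpha\Delta$, which proves (7).

Now take two points at distance at least $1/2$, with $\mu=1/4$ and $\mu=3/4$. Let $\pi=1/2$ and let both estimates be exact. With equal masses on the two points, (H1) holds and $\theta=1/2$. Moving mass $1/(4\sqrt n)$ to the second point gives $\Delta=1/(8\sqrt n)$. Under this second distribution, the sample likelihood ratio of the first has second moment $(1-1/(4n))^{-n}\le2$. By (7) and Cauchy–Schwarz,
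$$\|h(T)\|_2\ge cn^{-1/2}\tag{8}$$
under the second distribution.

#### A.4.2 Reduction to two priors

Fix $r$ with $N(r)\ge5$, and put $J=\lfloor(N(r)-3)/2\rfloor\ge N(r)/6$. From an $r$-separated set, select $J$ ordinary pairs of points, one *anchor* pair, and one *filler* point.

A point of *type* $x\in[-r,r]$ has outcome probabilities
$$\mathbb P(\text{corrupted})=\frac{2-x}4,\qquad\mathbb P(\text{observed, low})=\frac{1+x}4,\qquad\mathbb P(\text{observed, high})=\frac14.$$
Thus $\pi=(2+x)/4\ge1/4$ and $\mu=(1+x)/(2+x)$. Both are within $|x|/2$ of $1/2$.

We assign *intensities*, or unnormalized masses, as follows.

- An ordinary pair with parameter $(\lambda,x)$ has types $x$ and $-x$, each with intensity $\lambda/2$.
- The anchor pair has types $r$ and $-r$ with low and high interchanged. Its total intensity $\Lambda'$ is split equally.
- The filler has type 0 and intensity $2n$.

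Every such assignment is admissible. The estimates are exact at the anchors and predict type 0 at the other selected points.

Let $\varphi(x)=x^2/(4-x^2)$ and $g(\lambda,x)=\lambda\varphi(x)/\varphi(r)$. Note that $g\le\lambda x^2/r^2$. The values of $\mu-1/2$ at types $x$ and $-x$ sum to $-\varphi(x)$. Writing $g_j=g(\lambda_j,x_j)$ and $W$ for the total intensity,
$$\theta-\frac12=\frac{\varphi(r)}{2W}\Big(\Lambda'-\sum_{j=1}^Jg_j\Big).\tag{9}$$
In every pair, and at the filler, observed low and observed high scores are equally likely. So the uncorrupted scores always have distribution $G_{1/2}$. In particular, **if $\Lambda'=\sum_jg_j$, then $F=G_{1/2}$ and (H1) holds.**

Generate independent Poisson counts with these intensities, order the samples at random, and give the first $n$ to the rule. Set $T=\infty$ if there are fewer than $n$, an event of probability at most $e^{-n/4}$. Otherwise the rule receives an i.i.d. sample. Validity is therefore preserved.

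Let $\nu_0,\nu_1$ be distributions of $(\lambda,x)$ on $(0,1]\times[-r,r]$. Let $\mathbb M_0,\mathbb M_1$ be the distributions of all outcome counts at the ordinary pairs when their parameters are drawn i.i.d. from $\nu_0,\nu_1$. Put $\Lambda=J\,\mathbb E_{\nu_1}g$.

**Lemma 3.** *Suppose that:*

*(a) $g\le1/66$ almost surely under $\nu_1$, and $\Lambda\le n$.*

*(b) With probability at least $1-e^{-n/6}$ under $\nu_0^{\otimes J}$,*
$$\sum_j\lambda_j\le2n,\qquad\sum_jg_j\le\Lambda/2,\qquad\sum_j\lambda_jx_j^2\le n\varepsilon^2.$$

*(c) Either $\mathbb E_{\mathbb M_0}(d\mathbb M_1/d\mathbb M_0)^3\le8$ or $\operatorname{TV}(\mathbb M_0,\mathbb M_1)\le2/n$.*

*Then, for every rule valid under (H1), some $P\in\mathcal P$ with $\varepsilon_w\vee\varepsilon_y\le\varepsilon$ satisfies*
$$\|(F(T)-(1-\alpha))_+\|_2\ge cr^2\Lambda/n-Cn^{-1/2}.$$

*Proof.* We may assume $\Lambda\ge\sqrt n$, since otherwise the bound is trivial. Define $h$ using $\Delta=r^2\Lambda/(80n)$. Consider three experiments:

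- $\mathbb E_*$ uses $\nu_1$ and $\Lambda'=\sum_jg_j$.
- $\mathbb E_1$ uses $\nu_1$ and $\Lambda'=\Lambda$.
- $\mathbb E_0$ uses $\nu_0$ and $\Lambda'=\Lambda$.

In the first, (H1) always holds. So $\mathbb E_*h(T)\ge\bar\alpha\Delta/2$ by (7).

Put $v=\sum_jg_j/\Lambda-1$. Given the parameters, the first two experiments differ only in the Poisson intensity of the anchors. If $|v|\le1$, their likelihood ratio has fourth moment, under the second experiment,
$$\exp\big(\Lambda[(1+v)^4-1-4v]\big)\le\exp(11\Lambda v^2).$$
By (a) and the Chernoff bound, $\mathbb P(|v|\ge y)\le2\exp(-22\Lambda y^2)$ for $0\le y\le1$. Integrating this tail gives $\mathbb E[\exp(11\Lambda v^2);|v|\le1]\le3$. Also $\mathbb P(|v|>1)\le C/n$. Hölder's inequality yields
$$\mathbb E_*h\le3^{1/4}(\mathbb E_1h^{4/3})^{3/4}+C/n.$$
The last two experiments differ only at the ordinary pairs. Under either alternative in (c), Hölder's inequality gives
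$$\mathbb E_1h^{4/3}\le2(\mathbb E_0h^2)^{2/3}+2/n.$$
Together these imply
$$(\mathbb E_0h^2)^{1/2}\ge c\Delta-Cn^{-3/4}.\tag{10}$$

On the event in (b), we have $2n\le W\le5n$. Hence $\varepsilon_w^2\vee\varepsilon_y^2\le\sum_j\lambda_jx_j^2/(4W)\le\varepsilon^2$. Since $\varphi(r)\ge r^2/4$, (9) gives $\theta\ge1/2+\Delta$, and so $(F(T)-(1-\alpha))_+\ge h(T)$.

Failure of (b) and a Poisson sample smaller than $n$ together contribute at most $C/n$ to $\mathbb E_0h^2$. The claim follows from (10) by averaging over the parameters. ∎

Both constructions below use $\gamma=(J\wedge n)/(2J)$. Most pairs have a small intensity $\ell$. With probability at most $\gamma$, a pair is instead a *mask*, whose repeated observations hide those from the other pairs. There are at most $J\wedge n$ masks with probability at least $1-e^{-n/6}$. This is automatic for $J\le n$ and is a Chernoff bound otherwise.

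#### A.4.3 Exact estimates

Let
$$\ell=\frac1{66}\min\Big\{1,\ \frac nJ,\ \frac{(\gamma/J)^{1/4}}r\Big\}.$$
Under both priors, a pair is a mask with parameter $(1,0)$ with probability $\gamma$. Otherwise its parameter is $(\ell,0)$ under $\nu_0$, and $(\ell,\pm r)$ with a fair sign under $\nu_1$. Then $\Lambda=J(1-\gamma)\ell\in[J\ell/2,n]$. Conditions (a) and (b) hold with $\varepsilon=0$.

To check (c), consider one pair with $q$ observations. Changing its type from 0 to $\pm r$ multiplies the likelihood by $\prod_{i\le q}(1\pm rv_i)$, where $|v_i|\le1$. Averaging over the sign removes the odd powers of $r$. The average $\mathcal L$ therefore satisfies
$$|\mathcal L-1|\le r^22^q\,\mathbf 1\{q\ge2\}.$$
Let $p_\lambda$ be the Poisson mass function. The likelihood ratio of the two mixtures for this pair is $1+\delta$, where
$$\delta=\frac{(1-\gamma)p_\ell(q)(\mathcal L-1)}{\gamma p_1(q)+(1-\gamma)p_\ell(q)}.$$
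Since $2\ell\le1$ and $\gamma J\ge1/2$,
$$|\delta|\le\frac{4er^2\ell^2}\gamma\le1,\qquad\mathbb E_0|\delta|\le r^2\sum_{q\ge2}\frac{(2\ell)^q}{q!}\le4r^2\ell^2.$$
Using $\mathbb E_0\delta=0$,
$$\mathbb E_0(1+\delta)^3\le1+4\mathbb E_0\delta^2\le1+\frac{64er^4\ell^4}\gamma\le1+\frac1J.$$
Independence of the pairs gives (c). Finally, the choice of $\ell$ gives
$$r^2\Lambda/n\ge c\rho(r,0).\tag{11}$$

#### A.4.4 Inaccurate estimates

Let $\varepsilon>0$ and $L=\lceil2\log_2n\rceil+5$. Set
$$\tau=\frac1{4L^2},\qquad\ell=\frac1{128L^6}\min\Big\{1,\ \frac nJ,\ \frac\varepsilon r\sqrt{\frac nJ}\Big\},\qquad y_0=\frac{2L^2\ell}{\sqrt\gamma}.$$
Then $\ell\le y_0\le\tau$. Parametrize a pair by $(\lambda,y)$, with $y=\lambda x/r$. The probability of a count vector with total at most $L$ is $e^{-\lambda}$ times a polynomial in $(\lambda,y)$ of degree at most $L$. We will match all these probabilities.

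Markov's polynomial inequality states that $\|f'\|_I\le2L^2\|f\|_I/|I|$ for a polynomial $f$ of degree at most $L$, where $\|\cdot\|_I$ is the supremum norm on an interval $I$. It implies
$$|f(\ell)|\le\|f\|_{[0,1]}\le2\|f\|_{[\tau,1]},$$
$$\Big|\frac{f(\ell)+f(-\ell)}2-f(0)\Big|\le\frac{L^4\ell^2}{2y_0^2}\|f\|_{[-y_0,y_0]}.$$
By the Hahn–Banach and Riesz theorems, there are signed measures $\sigma_1$ on $[\tau,1]$ and $\sigma_2$ on $[-y_0,y_0]$ such that, for all these polynomials,
$$\int e^{-\lambda}f(\lambda)\,d\sigma_1=e^{-\ell}f(\ell),\qquad\int f\,d\sigma_2=\frac{f(\ell)+f(-\ell)}2-f(0).$$
Their total variation norms are at most $2e$ and $\gamma/8$, respectively.

The product $\sigma=\sigma_1\otimes\sigma_2$ has total mass zero. Its positive and negative parts $\sigma^\pm$ thus have a common mass $\gamma'\le\gamma$. In the coordinates $(\lambda,y)$, define
$$\nu_0=\tfrac12\sigma^++\big(1-\tfrac{\gamma'}2\big)\delta_{(\ell,0)},$$
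$$\nu_1=\tfrac12\sigma^-+\tfrac14\delta_{(\ell,\ell)}+\tfrac14\delta_{(\ell,-\ell)}+\tfrac{1-\gamma'}2\delta_{(\ell,0)}.$$
Pairs drawn from $\sigma^\pm$ are the masks. Since $y_0\le\tau$, all parameters satisfy $|x|\le r$.

By construction, the two priors give the same probability to every count vector of one pair with total at most $L$. A pair's total exceeds $L$ with probability at most $\mathbb E\lambda/(L+1)!$. Under either prior, $J\mathbb E\lambda\le J(\gamma+\ell)\le2n$. Therefore
$$\operatorname{TV}(\mathbb M_0,\mathbb M_1)\le\frac{2n}{(L+1)!}\le\frac2n,$$
which is (c).

Each mask has $g\le y^2/\lambda\le y_0^2/\tau\le\tau\le1/66$. Moreover,
$$(J\wedge n)\frac{y_0^2}\tau=32JL^6\ell^2\le\min\Big\{\frac{J\ell}4,\ \frac{n\varepsilon^2}{r^2}\Big\}.$$
It follows that $J\ell/2\le\Lambda\le J\ell\le n$, which gives (a). Under $\nu_0$, only masks have $x\ne0$, and $\lambda x^2=r^2y^2/\lambda$. The same display therefore gives (b) whenever there are at most $J\wedge n$ masks. Finally,
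$$\frac{r^2\Lambda}n\ge\frac c{L^6}\min\Big\{r^2\Big(1\wedge\frac{N(r)}n\Big),\ r\varepsilon\sqrt{\frac{N(r)}n}\Big\}.\tag{12}$$

*Proof of Theorem 3.* The quantity $\rho(r,\varepsilon)$ is at most $\rho(r,0)$ plus the minimum in (12). Scales with $N(r)\le4$ contribute at most $4/n$. Choose $r$ and one of the two constructions to nearly maximize the bounds (11) and (12). Lemma 3 gives the lower bound
$$c\big(R_n(0)+R_n(\varepsilon)/\log^6n\big)-Cn^{-1/2}.$$
If the first term is at least twice the second, this proves the theorem. Otherwise, the estimates used for (8) prove it with a smaller constant. ∎

### A.5 Unrestricted continuous PI

*Proof of Theorem 4.* If $P(M=1)=0$, then (H1) holds and the first claim is immediate. Otherwise, draw $z_1,\dots,z_B$ independently from $P_{Z\mid M=1}$. Given these points, define a distribution $P'$ as follows.

- With probability $P(M=0)$, draw $(Z,S)$ from $P(\cdot\mid M=0)$ and set $M=0$.
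- Otherwise, draw $Z$ uniformly from $z_1,\dots,z_B$. Independently, draw $S\sim F^{\rm uc}$, and set $M=0$ with probability $1/B$ and $M=1$ otherwise.

The first component gives no mass to the selected points. Hence $S\perp M\mid Z$ and $\pi>0$ under $P'$. Also, $S\perp M$ and $S\sim F^{\rm uc}$. Triple robustness gives $\mathbb E_{P'}F^{\rm uc}(T)\ge1-\alpha$.

Average over the selected points. The observed data can then be coupled to data from $P$ unless an index in $\{1,\dots,B\}$ is used twice or a sample from the second component has $M=0$. These events have total probability at most $(n^2+n)/B$. Letting $B\to\infty$ proves the first claim.

Under (H2) or (H3), validity also gives $\mathbb E_PF(T)\ge1-\alpha$. If the thresholds converge in probability to a constant $t$, bounded convergence gives $F(t)\wedge F^{\rm uc}(t)\ge1-\alpha$. Thus $t\ge q\vee q^{\rm uc}$.

The maximum of the `Naive CP` threshold and $T^{\rm DR}$ is valid under (H1) by exchangeability, and under (H2) or (H3) by Proposition 1. The first threshold converges to $q^{\rm uc}$ by consistency of empirical quantiles. The second converges to $q$ by Proposition 1. ∎

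## Appendix B: Additional related work

**Distribution testing.** Pair statistics, and the use of frequent categories to hide rare ones, come from closeness testing (Batu et al., 2013; Chan et al., 2014; Diakonikolas and Kane, 2016). Our threshold $K\asymp n^{3/2}$ reflects its $K^{2/3}$ sample complexity. The pilot blocks play a role similar to the flattening step of Diakonikolas and Kane. Testing over nested partitions appears in Do Ba et al. (2011). Section A.4.4 uses the moment-matching method, as in Wu and Yang (2016) and the tolerant testing bounds of Canonne et al. (2022).

**Adaptive and semiparametric inference.** Requiring validity on a large model and precision on a smaller one follows the theory of adaptive confidence sets (Cai and Low, 2004; Robins and van der Vaart, 2006). The block correction is a second-order correction in the spirit of Robins et al. (2008). Gu et al. (2026) improve the product rate for point estimation with black-box learners, under bounds on their approximation errors. Our validity guarantees assume no bound on the errors of the estimates.

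**Distribution-free inference.** Lee and Barber (2021) use repeated covariate values for inference on a regression function and find a transition at support size $n^2$. Bhattacharyya and Barber (2024) study conformal prediction under group shifts. Yang and Jin (2026) study small sets that cover several sampled distributions simultaneously, whereas here there is one target distribution and several competing assumptions about it. The proof of Theorem 4 uses the sample–resample construction described by Angelopoulos, Barber and Bates (2024).
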